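# Recency Bias Breaks Continuity but Not Isolation in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasten et al. proved that decoder-only Transformers with compact positional encoding are *continuous* in relative Hamming distance. From this they deduced *isolation*: a confidently learned sequence has a neighborhood in which no essentially different sequence is learned. Sliding windows and ALiBi are not compact, and they destroy continuity. We prove that isolation holds anyway, for every stack of masks and biases that never prefer an older position to a newer one. For Lipschitz models of depth $k$ and margin $\varepsilon$, the optimal isolation radius has order $\varepsilon/\log^{k-1}(1/\varepsilon)$, and unbiased attention is already the worst case. We then characterize exactly which masks and biases force isolation, and exactly which allow one Transformer to learn all periodic sequences. In particular, a relative bias of arbitrarily slow growth suffices to learn them all.

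## 1 Introduction

An impossibility theorem for Transformers is informative to the extent that it survives the design choices of actual language models. Pasten et al. [1] proved three such theorems: continuity, isolation, and the impossibility of learning all periodic sequences. They identify compactness (boundedness) of the positional encoding as the key hypothesis. Many models violate it by adding a mask or a growing distance penalty to the attention logits. The Gemma 3 models [8] in their experiments are an example. This paper determines for which masks and biases each of the three theorems remains true.

### 1.1 Our contribution

Suppose that we want one model to continue both the all-zero sequence and the indicator of the squares,
$$000000000000000000\ldots\qquad\text{and}\qquad 100100001000000100\ldots$$
By [1], a compact Transformer cannot do this with a fixed margin. Long prefixes of the two sequences differ in a vanishing fraction of positions, so the predictions are almost equal whenever the last tokens agree.

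Now give one layer a sliding window. Flipping the second-to-last token can then move the output by a constant, however long the prompt is. The argument no longer applies, and one might hope that a mixture of local and global layers escapes the dilemma. We show that it does not.

**Isolation without continuity.** Call a mask or bias a *recency pattern* if it never gives an older position more weight than a newer one. It may be unbounded, and it may change arbitrarily between queries and between layers. Every Transformer built from recency patterns satisfies isolation, with a radius that does not depend on the patterns (Theorem 2). For Lipschitz models we find the optimal radius up to a constant factor.

Close sequences can now produce very different outputs at many positions, so the proof must choose its position carefully. It finds one, just before a disagreement, at which the earlier disagreements are sparse in all backward windows at once, and stay sparse after any number of layers up to the depth of the model. The tool is the iterated Hardy–Littlewood maximal operator.

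**The exact boundary.** A set of positions is *self-supporting* if, just before each of its late elements, a constant share of the attention flow comes from the set itself. Arbitrary masks and biases force isolation if and only if all their self-supporting sets have positive lower density (Theorem 1). They allow all periodic sequences to be learned if and only if all residue classes are self-supporting with a common constant (Theorem 3).

**Implications.** The three theorems of [1] have three different ranges of validity. In the table, "yes" means that the property holds for every Transformer of that kind.

| Masks and biases | Continuity | Isolation | Some periodic sequence is not learned |
|---|---|---|---|
| Bounded biases [1] | yes | yes | yes |
| Windows or ALiBi, with or without global layers | no | **yes** | yes |
| A window together with an attention sink | no | no | yes |
| A suitable relative bias of arbitrarily slow growth | no | no | **no** |

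Thus boundedness cannot be relaxed to any unbounded growth rate, while for monotone biases isolation needs no growth condition at all.

### 1.2 Related work

Our starting point is [1]. We use its notions of learning and distance. We also borrow the idea of walking forward from a good position to the next disagreement. Lemma 4 shows that this walk is compatible with iterated maximal functions.

Sensitivity bounds for soft attention go back to Hahn [10]. For depth-$k$ decoders, Qiao et al. [14] prove a tight $O(\log^{k-1}n/n)$ bound on the effect of one token. Xiang [17] obtains the same order for the effect of a fixed prompt. Both rely on every attention weight being $O(1/n)$, and [17] explicitly excludes ALiBi and sliding windows. The logarithmic factor in our tightness example comes from the same iterated averaging as in these papers. Blumer et al. [5] allow mixtures of global and fixed-window layers, but study the convergence of sampled generation. To our knowledge, isolation has not previously been established where continuity fails.

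We measure attention flow by the rollout of Abnar and Zuidema [2], applied to the biases alone. Proposition 1 is a version, for merely continuous components, of the path-sum bounds of Barbero et al. [3]. Wu et al. [16] study general masks in connection with rank collapse. Chiang and Cholak [7] increase sensitivity by scaling logits by $\log n$. Our Proposition 4 needs only an additive, input-independent bias of arbitrarily slow growth.

The rearrangement inequality we use is due to Hardy and Littlewood [11], and its covering proof is in the spirit of Riesz [15].

### 1.3 Outline

Section 2 defines the model. Sections 3, 4 and 5 treat continuity, isolation and periodic sequences. The paper is theoretical, and all proofs are in Appendix A.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use the $\ell_\infty$-norm. Alphabets $\Sigma$ are finite and contain $0$ and $1$. A set $E\subseteq\mathbb N$ has indicator sequence $1_E$ and lower density $\underline d(E)=\liminf_n |E\cap[n]|/n$.

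**Attention layers.** A *pattern* $\mu$ assigns to each $j\in\mathbb N$ a probability distribution $\mu_j$ on $[j]$. We regard it as a stochastic matrix, so $(\mu f)(j)=\sum_{i\le j}\mu_j(i)f(i)$.

**Definition 1.** A *layer with pattern* $\mu$ has a bounded positional encoding $p:\mathbb N^2\to\mathbb R^d$, finitely many heads $h=1,\dots,H$, and a continuous activation function $F$. Head $h$ has a continuous value function $val^h:\mathbb R^d\to\mathbb R^d$ and a continuous weight function $w^h:(\mathbb R^d)^3\to(0,\infty)$. On input $x_1,\dots,x_n\in\mathbb R^d$, put $w^h_{ij}=w^h(x_i,x_j,p(i,j))$. The outputs are
$$y_j=F(a^1_j,\dots,a^H_j,x_j)\in\mathbb R^d,\qquad a^h_j=\frac{\sum_{i\le j}\mu_j(i)\,w^h_{ij}\,val^h(x_i)}{\sum_{i\le j}\mu_j(i)\,w^h_{ij}}.$$

Adding a bias $b(i,j)\in[-\infty,\infty)$ to the logits corresponds to $\mu_j(i)\propto\exp b(i,j)$, where $-\infty$ is a mask. Heads with different patterns can be placed in consecutive layers.

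**Transformers.**

**Definition 2.** An *architecture* is a list of patterns $\mathcal A=(\mu^1,\dots,\mu^k)$, with $k\ge1$. An $\mathcal A$-*Transformer* $T$ consists of a bounded embedding $emb:\Sigma\times\mathbb N\to\mathbb R^d$, layers with these patterns, and a continuous map $P$ from $\mathbb R^d$ to distributions on $\Sigma$. On input $\alpha_1\ldots\alpha_n$, it runs the layers on the vectors $emb(\alpha_j,j)$ and applies $P$ to the last output.

The compact Transformers of [1] are the case where every pattern is the uniform one, $U_j(i)=1/j$. The *body* of $T$ consists of the functions $val,w,F,P$ and the bounds on $emb$ and $p$. We call $T$ *Lipschitz* if these functions are locally Lipschitz.

**Rollout.** Let $\rho^\ell_n$ be the $n$-th row of
$$R_\ell=\frac{I+\mu^\ell}{2}\cdots\frac{I+\mu^1}{2},\qquad R_0=I,$$
and put $\rho_n=\rho^k_n$. This is a distribution on $[n]$ that depends only on $\mathcal A$. Expanding the product gives
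$$\rho_n(\{n\})\ge 2^{-k},\qquad \rho_n(E)\ge 2^{-k}\mu^\ell_n(E)\quad\text{for all }\ell\text{ and }E.\tag{1}$$

## 3 Continuity

For sequences of equal length, finite or infinite, put $D(\alpha,\beta)=\{i:\alpha_i\ne\beta_i\}$. For general patterns, the rollout takes the place of relative Hamming distance.

**Proposition 1.** *Let $T$ be an $\mathcal A$-Transformer and let $\eta>0$. There is a $C$, depending only on $\eta$ and the body of $T$, such that for all $n$ and all $\alpha,\beta\in\Sigma^n$,*
$$\|T(\alpha)-T(\beta)\|\le\eta+C\rho_n(D(\alpha,\beta)).\tag{2}$$
*If $T$ is Lipschitz, then for some $\Lambda$ depending only on its body,*
$$\|T(\alpha)-T(\beta)\|\le\Lambda\rho_n(D(\alpha,\beta)).\tag{3}$$

As in [1], call $T$ *continuous* if for each $\varepsilon>0$ there is a $\delta>0$ with the following property: two prompts of equal length that share their last token and differ in at most a $\delta$-fraction of positions have $\varepsilon$-close outputs.

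**Corollary 1.** *All $\mathcal A$-Transformers are continuous if and only if*
$$\lim_{\delta\to0}\ \sup\{\rho_n(D): n\in\mathbb N,\ D\subseteq[n-1],\ |D|\le\delta n\}=0.$$

By (1), one ALiBi layer or one fixed window of length at least two violates this condition, with $D=\{n-1\}$.

## 4 Isolation

For infinite sequences, put $d_H(\alpha,\beta)=\underline d(D(\alpha,\beta))$. Call them *essentially different* if $D(\alpha,\beta)$ is infinite. We write $\alpha_{\le n}=\alpha_1\ldots\alpha_n$.

**Definition 3** (following [1]). $T$ *eventually learns* $\alpha$ *with margin* $\varepsilon>0$ if, for all large $n$ and all $\sigma\neq\alpha_{n+1}$,
$$T(\alpha_{\le n})(\alpha_{n+1})\ge T(\alpha_{\le n})(\sigma)+\varepsilon.$$
It eventually learns $\alpha$ if it does so with some margin. It is *isolating* if every $\alpha$ that it eventually learns has a *radius* $\delta>0$ such that $T$ eventually learns no essentially different $\beta$ with $d_H(\alpha,\beta)\le\delta$.

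**Definition 4.** An infinite set $E\subseteq\mathbb N$ is *$c$-self-supporting* for $\mathcal A$ if $\rho_{x-1}(E)\ge c$ for all but finitely many $x\in E$. It is *self-supporting* if this holds for some $c>0$.

**Theorem 1.** *For every architecture $\mathcal A$, the following are equivalent.*

*(a) Every $\mathcal A$-Transformer is isolating.*

*(b) No $\mathcal A$-Transformer eventually learns two essentially different sequences at distance $0$.*

*(c) Every self-supporting set has positive lower density.*

In this case we say that $\mathcal A$ *forces isolation*.

### 4.1 Recency patterns force isolation

A pattern is a *recency pattern* if $\mu_j(1)\le\mu_j(2)\le\dots\le\mu_j(j)$ for every $j$. Examples are uniform attention, sliding windows [4] of fixed or growing length, chunked attention, ALiBi [13], and the logarithmic and power biases of KERPLE [6].

**Theorem 2.** *Let $\mathcal A$ consist of $k$ recency patterns, and let $T$ be an $\mathcal A$-Transformer.*

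*(a) $T$ is isolating. The radius of $\alpha$ can be chosen to depend only on the margin of $\alpha$ and the body of $T$.*

*(b) Suppose that $T$ satisfies (3), eventually learns $\alpha$ with margin $\varepsilon$, and eventually learns an essentially different $\beta$. If $d_H(\alpha,\beta)\le\delta$ with $0<\delta\le1$, then*
$$\varepsilon\le2\Lambda\,\delta\,\bigl(1+\ln(1/\delta)\bigr)^{k-1}.$$

*(c) This bound is tight up to a factor depending only on $k$. There is a $\kappa_k>0$ such that, for every $\delta\in(0,1/2]$, some Lipschitz Transformer with $k$ uniform patterns and $\Lambda=1/2$ eventually learns two essentially different sequences at distance at most $\delta$, both with margin $\kappa_k\,\delta\ln^{k-1}(1/\delta)$.*

Solving for $\delta$ gives the radius $\Theta(\varepsilon/\log^{k-1}(1/\varepsilon))$ for fixed $k$ and $\Lambda$. The dilemmas of [1] also carry over. For example, no such $T$ eventually learns two of the following: the all-zero sequence and the indicators of the squares, the primes and the powers of two.

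Part (a) extends to hybrid models. Say that a causal map on sequences of vectors has *fading memory* if the following holds on inputs from any compact set. Its outputs are bounded, and for each $\eta>0$ there is an $h$ such that two equally long inputs that are $1/h$-close at each of their last $h$ positions have $\eta$-close last outputs.

Finite convolutions have fading memory. So do recurrences
$$z_0=0,\qquad z_j=G(x_j)z_{j-1}+B(x_j),\qquad y_j=F(z_j,x_j)\tag{4}$$
with $G,B,F$ continuous and $G(x)$ of operator norm less than $1$ for all $x$, as in Mamba [9].

**Proposition 2.** *Fix an integer $s\ge0$ and a constant $C_0\ge1$. Suppose that each layer of $T$ either has fading memory, or has a pattern $\mu$ with $\mu_j(i)\le C_0\nu_j(i)$ for all $s<i\le j$, for some recency pattern $\nu$. Then isolation holds among sequences that share their first $s$ tokens. In particular, $T$ does not eventually learn all periodic sequences.*

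The case $s=0$ gives full isolation and includes fixed strides and dilations. The case $s>0$ allows attention sinks [18] on a fixed initial prompt.

### 4.2 Patterns that escape isolation

**Proposition 3.**

*(a) An architecture containing a pattern with $\limsup_j\mu_j(1)>0$ does not force isolation.*

*(b) Neither does an architecture containing the LogSparse pattern [12], which is uniform on $\{j\}\cup\{j-2^m: m\ge0,\ 2^m<j\}$.*

*(c) There are two patterns that each force isolation as a single layer, but whose stack can eventually learn both $0^\omega$ and the indicator of the squares.*

Part (c) shows that isolation cannot be checked one layer at a time.

## 5 Periodic Sequences

Isolation is one obstruction to learning all periodic sequences. The exact obstruction is weaker.

**Theorem 3.** *Some $\mathcal A$-Transformer eventually learns all periodic sequences over $\Sigma$ if and only if*
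$$\inf_{q\ge1}\ \liminf_{n\to\infty}\ \rho_n\bigl(\{i: i\equiv n+1 \ (\mathrm{mod}\ q)\}\bigr)>0.\tag{5}$$
*In that case they can all be learned with any common margin less than $1$.*

Condition (5) can be met by biases that are barely unbounded.

**Proposition 4.** *Let $g\ge0$ be any function with $g(t)\to\infty$. There is a relative bias $b$ with $0\le b(t)\le g(t)$ for all $t\ge0$ such that the following holds. A one-layer Transformer with pattern $\mu_j(i)\propto\exp b(j-i)$, and no other positional information, gives the next token of every periodic sequence a probability tending to $1$.*

## 6 Conclusion – Recency Does Not Resolve Dilemmas

The choice between doubts and dilemmas found in [1] persists in models that are far from continuous. Windows and monotone distance penalties do not remove it, and they do not even change the order of the worst-case radius. A mask or bias permits an escape exactly when it lets a set of lower density zero keep attending to itself.

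**Limitations.** Our patterns do not depend on the input, so we do not cover unbounded rescaling of content-dependent scores, as in [7]. The constructions behind Theorems 1, 2(c) and 3 and Proposition 3 use tailored bounded encodings, as the model of [1] permits. We do not claim that sinusoidal or rotary encodings realize them. All results concern exact arithmetic and unbounded context, and the radii may be very small for trained models.

## A Missing Proofs

### A.1 Proofs of Proposition 1 and Corollary 1

If $f$ is continuous on a compact set, then for every $\eta>0$ there is a $C>0$ with
$$\|f(u)-f(u')\|\le\eta+C\|u-u'\|.\tag{6}$$
Indeed, uniform continuity handles close pairs and boundedness handles the others. If $f$ is locally Lipschitz, we may take $\eta=0$.

Consider a layer with pattern $\mu$ whose inputs and positional encoding lie in a compact set $K$. Let $\Gamma(x,x',p)$ list the pairs
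$$\bigl(w^h(x,x',p)\,val^h(x),\ w^h(x,x',p)\bigr)$$
over all heads $h$, and put $z_j=\sum_i\mu_j(i)\Gamma(x_i,x_j,p(i,j))$.

The vector $z_j$ lies in the convex hull $K'$ of $\Gamma(K^3)$. This set is compact, and on it the weight coordinates are bounded away from zero. Hence $y_j=\Psi(z_j,x_j)$ for a function $\Psi$ that is continuous on $K'\times K$. In particular, the outputs lie in a compact set that does not depend on $\mu$ or $n$.

For two inputs, put $\Delta(j)=\|x_j-\hat x_j\|$ and $\Delta^+(j)=\|y_j-\hat y_j\|$. Applying (6) first to $\Psi$ and then to $\Gamma$ gives
$$\Delta^+(j)\le\frac\eta2+C_1\bigl(\|z_j-\hat z_j\|+\Delta(j)\bigr),\qquad \|z_j-\hat z_j\|\le\frac{\eta}{2C_1}+C_2\bigl((\mu\Delta)(j)+\Delta(j)\bigr).$$
So for every $\eta>0$ there is a $C$, independent of $\mu$, with
$$\Delta^+\le\eta+C\,\frac{I+\mu}{2}\,\Delta.\tag{7}$$

Let $D=D(\alpha,\beta)$, and let $\Delta^\ell$ be the difference after $\ell$ layers. We claim that for every $\eta>0$ there is a $C$ with $\Delta^\ell\le\eta+CR_\ell1_D$. For $\ell=0$, this follows from boundedness of the embedding. For the inductive step, use (7) with error $\eta/2$, obtaining a constant $C'$, and use the inductive hypothesis with error $\eta/(2C')$. Stochastic matrices preserve constants and inequalities, so the claim follows.

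Applying (6) to $P$ in the same way proves (2). In the Lipschitz case all errors can be zero, which proves (3). ∎

The condition of Corollary 1 is sufficient by (2). For necessity, embed each bit as itself and take one head per layer, with $w\equiv1$, $val(x)=x$ and $F(a,x)=(a+x)/2$. We call this the *averaging network*. Its last output is $\rho_n(\{i:\alpha_i=1\})$. Use this number as the probability of $1$. The outputs on $0^n$ and on the indicator of $D\subseteq[n-1]$ then differ by exactly $\rho_n(D)$. ∎

### A.2 Proof of Theorem 1

The first two lemmas translate between learned pairs and self-supporting sets.

**Lemma 1.** *Suppose that $T$ eventually learns $\alpha$ with margin $\varepsilon$ and eventually learns an essentially different $\beta$. Then $D(\alpha,\beta)$ is $c$-self-supporting, where $c>0$ depends only on $\varepsilon$ and the body of $T$. Under (3), one can take $c=\varepsilon/(2\Lambda)$.*

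*Proof.* Let $x\in D(\alpha,\beta)$ be large, and put $n=x-1$. The probability of $\alpha_x$ minus the probability of $\beta_x$ is at least $\varepsilon$ under $T(\alpha_{\le n})$, and is negative under $T(\beta_{\le n})$. Hence
$$\|T(\alpha_{\le n})-T(\beta_{\le n})\|\ge\varepsilon/2.$$
Now apply (2) with $\eta=\varepsilon/4$, or apply (3). ∎

**Lemma 2.** *If $E$ is $c$-self-supporting, then a Lipschitz $\mathcal A$-Transformer over $\{0,1\}$ eventually learns both $0^\omega$ and $1_E$ with margin $c/2$. It satisfies (3) with $\Lambda=1/2$.*

*Proof.* Add to the averaging network a second coordinate that stores $1_E(j+1)$ at position $j$ and is never changed. The last output is $(r,t)$, where $r=\rho_n(\{i:\alpha_i=1\})$ and $t=1_E(n+1)$. Give the token $1$ probability $(1+rt-c/2)/2$, truncated to $[0,1]$. No truncation occurs for $r,t\in[0,1]$, so the probability of $1$ exceeds that of $0$ by $rt-c/2$.

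On $0^\omega$ this difference is $-c/2$. On $1_E$ it is $-c/2$ if $n+1\notin E$, and at least $c/2$ if $n+1\in E$ is large. Finally, changing the tokens in a set $D$ leaves $t$ fixed and changes $r$ by at most $\rho_n(D)$. ∎

**Lemma 3.** *Fix $c>0$. If there are $c$-self-supporting sets of arbitrarily small lower density, then there is a self-supporting set of lower density $0$.*

*Proof.* First suppose that a finite set $S$ has $\limsup_n\rho_n(S)>0$. For some $c'>0$, infinitely many $x$ satisfy $\rho_{x-1}(S)\ge c'$. Choose an infinite set $X$ of such $x$ with density zero. Then $S\cup X$ is as required.

Otherwise, $\rho_n(S)\to0$ for every finite $S$. For each $s\ge1$, let $X_s$ be $c$-self-supporting with $\underline d(X_s)<1/s$. We join these sets by long intervals. Set $a_1=1$. Given $a_s$, choose in turn:

- $b_s>a_s$ such that $\rho_{x-1}(X_s\setminus[a_s])\ge c/2$ for all $x\in X_s$ with $x>b_s$;
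- $N_s\ge s\,b_s$ such that $|X_s\cap[N_s]|\le N_s/s$;
- $a_{s+1}\in X_s$ with $a_{s+1}>N_s$.

Put
$$E=\bigcup_{s\ge1}\Bigl([a_s,b_s]\cup\bigl(X_s\cap(b_s,a_{s+1}]\bigr)\Bigr).$$
Since $E\cap[N_s]\subseteq[b_s]\cup X_s$, we have $|E\cap[N_s]|\le2N_s/s$. Thus $\underline d(E)=0$.

Every $x\in E\setminus\{1\}$ lies in some $(a_s,b_s]$ or some $X_s\cap(b_s,a_{s+1}]$. In the first case $x-1\in E$, so $\rho_{x-1}(E)\ge2^{-k}$ by (1). In the second case $E$ contains $X_s\cap(a_s,x)$, so $\rho_{x-1}(E)\ge c/2$. ∎

We can now prove the theorem. Clearly (a) implies (b), and (b) implies (c) by Lemma 2. Assume (c), let $T$ eventually learn $\alpha$, and take $c$ from Lemma 1. By Lemma 3, all $c$-self-supporting sets have lower density at least some $\delta_0>0$. By Lemma 1, $\delta_0/2$ is a radius for $\alpha$. ∎

### A.3 Proof of Theorem 2

For $f:\mathbb N\to[0,\infty)$, define the one-sided maximal function
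$$Mf(n)=\max_{1\le i\le n}\frac{f(i)+\dots+f(n)}{n-i+1}.$$
The operator $M$ is monotone, and $f\le Mf$.

If $\mu$ is a recency pattern, then $\mu_j$ is a convex combination of the uniform distributions on the intervals $[i,j]$. The coefficients are $(j-i+1)(\mu_j(i)-\mu_j(i-1))$, where $\mu_j(0)=0$. Thus $\mu f\le Mf$, and for $k$ recency patterns we obtain
$$\rho_n(E)\le M^k1_E(n).\tag{8}$$

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. For $t\ge0$, put $\Phi_r(t)=\Pr[\xi_1\cdots\xi_r\le t]$, where the empty product is $1$. For $k\ge1$, the function $\Phi_k$ is continuous and nondecreasing, and $\Phi_k(0)=0$. Since $-\ln(\xi_1\cdots\xi_k)$ has a gamma distribution,
$$\Phi_k(t)=t\sum_{r=0}^{k-1}\frac{\ln^r(1/t)}{r!}\le t\bigl(1+\ln(1/t)\bigr)^{k-1}\qquad(0<t\le1).\tag{9}$$

**Lemma 4.** *Let $E$ be infinite, and suppose that $M^k1_E(x-1)\ge c$ for all but finitely many $x\in E$. Then $c\le\Phi_k(\underline d(E))$.*

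The hypothesis concerns only the positions just before elements of $E$. These may be very rare, so a maximal inequality alone says nothing about them. We first extend the hypothesis to all large positions.

*Proof.* Write $f=1_E$.

*Step 1: if $n+1\notin E$, then $M^rf(n+1)\le M^rf(n)$ for all $r\ge0$.* For $r=0$, this holds because $f(n+1)=0$. Suppose that it holds for $g=M^rf$. An interval ending at $n+1$ is either $\{n+1\}$ or an interval ending at $n$ with one point added. Therefore
$$Mg(n+1)\le\max\{g(n+1),Mg(n)\}.$$
Since $g(n+1)\le g(n)\le Mg(n)$, the claim holds for $r+1$.

Choose $n_0\ge1$ so that the hypothesis holds for all $x\in E$ with $x>n_0$. Given $n\ge n_0$, let $x$ be the least element of $E$ above $n$. None of $n+1,\dots,x-1$ lies in $E$, so
$$M^kf(n)\ge M^kf(x-1)\ge c\qquad\text{for every }n\ge n_0.\tag{10}$$

*Step 2: rearrangement.* Fix $N$, and let $g^*(m)$ denote the $m$-th largest value of $g\ge0$ on $[N]$. We recall the proof of the Hardy–Littlewood inequality
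$$(Mg)^*(m)\le\frac1m\sum_{i=1}^m g^*(i).\tag{11}$$
Let $\lambda=(Mg)^*(m)$. The set $V=\{n\le N:Mg(n)\ge\lambda\}$ has at least $m$ points. Take its largest point, and an interval ending there on which $g$ averages at least $\lambda$. Repeat with the largest point of $V$ to the left of this interval, until $V$ is covered.

The intervals are disjoint. Their union therefore has at least $m$ points, and $g$ averages at least $\lambda$ on it. This average is at most the average of the $m$ largest values of $g$, which proves (11).

*Step 3: iteration.* Let $s=|E\cap[N]|$. We claim that $(M^rf)^*(m)\le\Phi_r(s/m)$ for all $r\ge0$ and $m\in[N]$. For $r=0$, both sides equal $1$ if $m\le s$ and $0$ otherwise. By (11) and monotonicity of $\Phi_r$,
$$(M^{r+1}f)^*(m)\le\frac1m\sum_{i=1}^m\Phi_r(s/i)\le\int_0^1\Phi_r\Bigl(\frac{s}{mu}\Bigr)\,du=\Phi_{r+1}(s/m).$$

For $N>n_0$, inequality (10) gives $(M^kf)^*(N-n_0)\ge c$. Hence
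$$c\le\Phi_k\Bigl(\frac{|E\cap[N]|}{N-n_0}\Bigr).$$
Letting $N\to\infty$ along a sequence that attains the lower density proves the lemma. ∎

*Parts (a) and (b).* Lemma 1, inequality (8) and Lemma 4 give $c\le\Phi_k(d_H(\alpha,\beta))$, where $c$ is the constant of Lemma 1. So any $\delta>0$ with $\Phi_k(\delta)<c$ is a radius for $\alpha$. This proves (a). Taking $c=\varepsilon/(2\Lambda)$ and using (9) proves (b).

*Part (c).* Let $q=\lceil2/\delta\rceil$, so that $4\le q\le3/\delta$. Put
$$E=\bigcup_{s\ge0}(q^s,2q^s],\qquad c=\frac{2^{-k}\ln^{k-1}(q/2)}{q\,(k-1)!}.$$
Since $|E\cap[q^{s+1}]|\le2q^s$, we have $\underline d(E)\le2/q\le\delta$. Also $c\le2^{-k}$, because $u^{k-1}/(k-1)!\le\exp u$ for $u\ge0$.

We check that $E$ is $c$-self-supporting for $k$ uniform patterns. Elements whose predecessor lies in $E$ are handled by (1). Every other large element has the form $n+1$, with $n=qa$ and $a=q^s$. For $j\ge2a$ we have $U1_E(j)\ge a/j$. Applying $U$ another $k-1$ times gives
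$$U^k1_E(n)\ge\frac an\sum_{2a\le i_1\le\dots\le i_{k-1}\le n}\frac1{i_1\cdots i_{k-1}}\ge\frac{1}{q\,(k-1)!}\Bigl(\sum_{i=2a}^n\frac1i\Bigr)^{k-1}\ge2^kc.$$
Since $R_k\ge2^{-k}U^k$ entrywise, $\rho_n(E)\ge c$.

Lemma 2 now supplies the Transformer. Its margin $c/2$ is at least $\kappa_k\delta\ln^{k-1}(1/\delta)$, with $\kappa_k=2^{-k}/(6\,(k-1)!)$. ∎

### A.4 Proof of Proposition 2

Let $\alpha$ and $\beta$ share their first $s$ tokens. By causality, the differences $\Delta$ vanish on $[s]$ in every layer. We claim that, for each layer and each $\eta>0$, there is a $C$ with
$$\Delta^+\le\eta+C\,M\Delta.\tag{12}$$
For an attention layer, $\mu\Delta\le C_0\nu\Delta\le C_0M\Delta$, so (7) gives (12).

For a layer with fading memory, take the $h$ that corresponds to $\eta$. If $M\Delta(j)\le h^{-2}$, then $\Delta\le1/h$ at the last $h$ positions up to $j$, and so $\Delta^+(j)\le\eta$. Otherwise $\Delta^+(j)\le Yh^2M\Delta(j)$, where $Y$ bounds the distance between outputs. This proves (12).

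We have $M(a+bf)=a+bMf$ for constants $a,b\ge0$. The induction of Section A.1 therefore gives (2) with $M^k1_D(n)$ in place of $\rho_n(D)$, where $k$ counts all layers. The proof of Lemma 1 then gives the hypothesis of Lemma 4 for $E=D(\alpha,\beta)$, with $c$ depending only on $T$ and the margin of $\alpha$. Isolation follows as in Theorem 2(a). For the last assertion, compare $0^\omega$ with $(0^{q-1}1)^\omega$ for large $q$. ∎

We also verify that (4) has fading memory. On a compact input set, $\|G\|\le\lambda$ for some $\lambda<1$. So $\|z_j\|\le Z$, where $Z=\max\|B\|/(1-\lambda)$. Let $\omega$ be a modulus of continuity of $(z,x)\mapsto G(x)z+B(x)$ on this range. If two inputs are $1/h$-close at their last $h$ positions, unrolling the recurrence gives
$$\|z_j-\hat z_j\|\le2Z\lambda^h+\frac{\omega(1/h)}{1-\lambda}.$$
This tends to zero as $h\to\infty$, and $F$ is uniformly continuous on the relevant compact set.

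### A.5 Proof of Proposition 3

(a) By (1), $\limsup_n\rho_n(\{1\})>0$. The first paragraph of the proof of Lemma 3 gives a self-supporting set of density zero. Now apply Theorem 1.

(b) Let $\mu$ be the LogSparse pattern. For $L\ge2$, put $q=2^{2L}+1$. Let $E_L$ consist of the positive integers congruent modulo $q$ to some $u$ with $|u|\le2^L$. Its density $(2^{L+1}+1)/q$ tends to zero as $L$ grows.

Since $2^{2L}\equiv-1\pmod q$, any $4L$ consecutive exponents $m$ include, for each $0\le r<L$, one with $2^m\equiv2^r$ and one with $2^m\equiv-2^r$.

Let $x\in E_L$ have residue $u$. If $u\ge0$, then $|u-1-2^r|\le2^L$ for all these $r$. If $u<0$, then $|u-1+2^r|\le2^L$ for all these $r$. In either case, $x-1-2^m$ has an allowed residue for at least $L$ of every $4L$ consecutive exponents.

Hence $\mu_{x-1}(E_L)\ge1/5$ for all large $x\in E_L$. By (1), every $E_L$ is $(2^{-k}/5)$-self-supporting. Lemma 3 and Theorem 1 finish the proof.

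(c) For $b\in\{0,1\}$, let $\nu^b_j$ be the point mass at $m^2$ if $j=(m+1)^2-1$ for some $m\ge1$ with $m\equiv b\pmod2$. Otherwise let it be the point mass at $j$.

Let $E$ be self-supporting for the single layer $\nu^b$. For each large $x\in E$, either $x-1\in E$, or $x=(m+1)^2$ with $m\equiv b$ and $m^2\in E$. Descend by these steps from arbitrarily large elements of $E$. The descent can skip only the interiors of blocks $[m^2,(m+1)^2]$ with $m\equiv b$. So $E$ contains all sufficiently late blocks of the other parity, and $\underline d(E)\ge1/2$. By Theorem 1, $\nu^b$ forces isolation.

For the stack $(\nu^0,\nu^1)$, inequality (1) shows that the squares are $1/4$-self-supporting. Now apply Lemma 2. ∎

### A.6 Proof of Theorem 3

Suppose that $T$ eventually learns all periodic sequences. Apply Lemma 1 with $\alpha=0^\omega$ and with $\beta$ the indicator of a residue class. Every residue class is then $c$-self-supporting, with the same $c>0$. There are finitely many classes modulo each $q$, so (5) follows.

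For the converse, the difficulty is that an intermediate position does not know which residue class a later position will need. We show that it can serve all relevant classes with boundedly many coordinates. Let $\mathcal C$ be the family of all residue classes modulo factorials. Any two members of $\mathcal C$ are nested or disjoint.

**Lemma 5.** *Let $0\le\ell\le k$ and $0<\gamma<1$. There are an integer $S$, a bounded embedding, and layers with patterns $\mu^1,\dots,\mu^\ell$ whose output at each position contains $S$ distributions on $\Sigma$, called slots, with the following property. For each $j$ and each $Q\in\mathcal C$ with $\rho^\ell_j(Q)\ge\gamma$, there is an index $s(j,Q)$, independent of the input, such that whenever all tokens in $Q\cap[j]$ equal $\sigma$, this slot at position $j$ gives $\sigma$ probability at least $1-\gamma$.*

*Proof.* For $\ell=0$, use one slot holding the point mass at the current token.

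For $\ell\ge1$, take the construction for $\ell-1$ and $\gamma/2$, with $S'$ slots. The new layer keeps these slots and has $\lfloor1/\gamma\rfloor$ heads. Each head averages the whole vector of old slots and so produces $S'$ new ones. We pad all vectors to a common dimension. The weights of each head will depend only on $(i,j)$ and lie in $\{1,W\}$, where $W=4S'/\gamma^2$. A bounded positional encoding can therefore specify them.

Fix $j$. The sets $Q\cap[j]$ with $\rho^\ell_j(Q)\ge\gamma$ form a finite family whose members are nested or disjoint. Its minimal members are disjoint, so there are at most $1/\gamma$ of them. Assign a head to each, and let unused heads have weight $1$. It suffices to find a slot for each minimal member, since an input that is constant on a set is constant on its subsets.

Let $Q\cap[j]$ be minimal. If $\rho^{\ell-1}_j(Q)\ge\gamma$, an old slot works. Otherwise, the definition of the rollout gives
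$$\sum_i\mu^\ell_j(i)\,\rho^{\ell-1}_i(Q)\ge\gamma.$$
So the positions $i\le j$ with $\rho^{\ell-1}_i(Q)\ge\gamma/2$ have $\mu^\ell_j$-mass at least $\gamma/2$. Among them, a set $J$ of mass at least $\gamma/(2S')$ uses the same old slot $s$ for $Q$.

Let the assigned head use weight $W$ on $J$ and weight $1$ elsewhere. Its share of attention outside $J$ is at most $2S'/(W\gamma)=\gamma/2$. Slot $s$ of its output thus gives $\sigma$ probability at least $(1-\gamma/2)^2\ge1-\gamma$. ∎

Assume (5), and fix $\gamma\in(0,1/2)$ smaller than its left-hand side. Let $m(n)$ be the largest $m\le n$ such that the class of $n+1$ modulo $m!$ has $\rho_n$-mass at least $\gamma$. Call this class $Q_n$. The value $m=1$ always qualifies, and (5) gives $m(n)\to\infty$.

Apply Lemma 5 with $\ell=k$. Store the bounded index $s(n,Q_n)$ in an extra coordinate of the embedding at position $n$, and carry it unchanged through the layers. Let $P$ output the indicated slot. To make $P$ continuous on all of $\mathbb R^d$, interpolate linearly between indices and project onto the simplex.

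If $\alpha$ has period $q$, then $q$ divides $m(n)!$ for all large $n$. All tokens in $Q_n\cap[n]$ then equal $\alpha_{n+1}$, which receives probability at least $1-\gamma$. The margin is at least $1-2\gamma$, and $\gamma$ can be arbitrarily small. ∎

### A.7 Proof of Proposition 4

Choose $1=S_1<S_2<\cdots$ such that $\exp g(s-1)\ge1!+\dots+m!$ whenever $s\ge S_m$. For $s\ge1$, define
$$W(s)=\sum_{m:\ S_m\le s,\ m!\mid s}m!,\qquad b(s-1)=\ln W(s).$$
Then $0\le b\le g$. The query at position $n$ gives position $n+1-s$ a weight proportional to $W(s)$, for $s\in[n]$.

Each fixed $m$ contributes $1-o(1)$ to $\frac1n\sum_{s\le n}W(s)$, so this average tends to infinity. Now fix $q$. If $q\nmid s$, only terms with $m<q$ occur in $W(s)$, so $W(s)$ is bounded in terms of $q$. The total weight of such $s\le n$ is therefore $O_q(n)$. It follows that
$$\mu_n\bigl(\{i:i\equiv n+1\ (\mathrm{mod}\ q)\}\bigr)\to1.$$

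Embed tokens as point masses, take $w\equiv1$, and output the attention average. On a sequence of period $q$, the probability of the next token is at least the displayed mass. ∎
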